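# Replicator–Dinkelbach Dynamics Without Time-Scale Separation or Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract**—Replicator–Dinkelbach dynamics combine replicator learning with a running estimate of a population's reward per unit time. Abdelraouf, Srivastava, and Gupta proved local exponential stability for strongly concave task-allocation games with an interior optimum, provided the estimate is updated slowly. We give a global analysis that holds for every update gain. If the reward is concave and nonnegative and the execution time is convex, every interior trajectory with a nonnegative initial estimate converges to a global optimizer, with reward-rate gap $O(1/t)$. For task-allocation games with $C^2$ data and no concavity, every interior trajectory converges to a single Karush–Kuhn–Tucker (KKT) point, provided no two tasks have marginal payoffs that are constant on intervals at the same level. A smooth four-task game shows that this proviso cannot be deleted, although real-analytic games do not need it. Local exponential stability is independent of the gain. After almost any linear perturbation of the reward, almost every trajectory converges exponentially to a strict local maximizer. The concave and nonconcave convergence results extend to multiplicative weights under an explicit step-size bound.

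**Index Terms**—Reward-rate games, replicator dynamics, fractional programming, gradient inequalities, task allocation.

## I. Introduction

When a team shares a set of tasks, its performance is often measured by the ratio of reward earned to time spent. Abdelraouf, Srivastava, and Gupta [1] modeled this situation by reward-rate congestion games. Their learning rule applies replicator dynamics [2] to the Dinkelbach objective "reward minus $\rho$ times execution time" [3], while $\rho$ tracks the achieved rate with gain $\varepsilon$. Their main stability result [1, Thm. 5] states that the optimum is locally exponentially stable for all sufficiently small $\varepsilon$. It assumes $C^3$ data, strongly concave rewards, convex execution times, a nonnegative optimal rate, and an interior optimizer. Nonconcave games and global guarantees in discrete time are left there as future work.

The coupling makes a global analysis harder than that of a potential game, because the objective moves while the population climbs it. Without concavity there is a second obstacle. Even a smooth gradient flow can approach a continuum of equilibria without converging [4].

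Several earlier results treat parts of this problem. Boţ and Csetnek [5] study Euclidean proximal methods that reset $\rho$ to the current ratio at each step. They obtain an $O(1/k)$ rate for convex–concave ratios and use a Kurdyka–Łojasiewicz condition in a nonconvex case. For a fixed objective, inequalities of Łojasiewicz type [6], [7] yield convergence of population dynamics [8] and of entropic iterations [9], [10]. Pego [11] proved convergence without analyticity for a separable gradient system with a conservation law, and Park and Pego [12] reproved this through a gradient inequality at regular values. These results do not cover replicator dynamics driven by a lagging Dinkelbach parameter.

We make four contributions, each valid for every $\varepsilon>0$ or its discrete counterpart.

First, for nonnegative concave rewards and convex times, we prove convergence to a global optimizer from every interior allocation and every $\rho(0)\ge0$, with an explicit rate (Theorem 1). The optimizer may be nonunique or lie on the boundary.

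Second, we remove concavity. Every interior trajectory converges to a single KKT point if the data are real analytic, or if they are separable and $C^2$ and no two tasks share a payoff plateau (Theorem 2). The plateau condition cannot be deleted, even for $C^\infty$ data (Theorem 5).

Third, we give a necessary and sufficient condition for local exponential stability that does not involve $\varepsilon$ (Theorem 3). It contains [1, Thm. 5]. For generic rewards, almost every trajectory converges to an equilibrium satisfying this condition (Theorem 4).

Fourth, we prove the concave and nonconcave convergence results in discrete time, under an explicit bound on the step size and with any relaxation factor in $(0,1]$ (Theorem 6).

## II. Reward-Rate Population Games

Let $\Delta\subset\mathbb R^M$, $M\ge2$, be the probability simplex. Throughout, the reward $R$ and the execution time $T$ are $C^2$ near $\Delta$, and $0<\underline T\le T\le\overline T$ on $\Delta$. Define
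$$F=R/T,\qquad \rho^\star=\max_\Delta F,\qquad W^\rho=R-\rho T,\qquad u^\rho=\nabla W^\rho .$$
The mean and variance of the payoffs are
$$\bar u^\rho(x)=x^\top u^\rho(x),\qquad G^\rho(x)=\sum_jx_j\big(u_j^\rho(x)-\bar u^\rho(x)\big)^2 .$$
The dynamics of [1] are
$$\dot x_j=x_j\big(u_j^\rho(x)-\bar u^\rho(x)\big),\qquad \dot\rho=\varepsilon\big(F(x)-\rho\big).\tag{1}$$
The simplex and its relative interior are invariant, and $\rho(t)$ stays in the convex hull of $\rho(0)$ and $F(\Delta)$. Solutions therefore exist and are bounded on $[0,\infty)$. We call a solution *interior* if $x_j(0)>0$ for all $j$.

The equilibria of (1) are the pairs $(p,\rho)$ with $W^\rho(p)=G^\rho(p)=0$. Since $T(p)\nabla F(p)=u^{F(p)}(p)$, a point $p$ is a KKT point of $\max_\Delta F$ exactly when $u_j^{F(p)}(p)\le\bar u^{F(p)}(p)$ for all $j$.

We consider three alternative assumptions.

**Assumption C.** On $\Delta$, $R$ is concave and nonnegative and $T$ is convex.

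**Assumption S.** $R(x)=\sum_jB_j(x_j)$ and $T(x)=\sum_jH_j(x_j)$, with $B_j,H_j$ of class $C^2$ near $[0,1]$, and no two tasks *share a plateau*. That is, for each $\rho\in F(\Delta)$ and $\lambda\in\mathbb R$, at most one of the functions $B_j'-\rho H_j'$ equals $\lambda$ on a nondegenerate subinterval of $[0,1]$.

**Assumption A.** $R$ and $T$ are real analytic near $\Delta$.

Below, $c$ and $C$ are positive constants that may change from line to line. We write $\mathrm{KL}(p\|x)=\sum_jp_j\log(p_j/x_j)$ and use Pinsker's inequality $\|p-x\|_1^2\le2\,\mathrm{KL}(p\|x)$. Along a solution, set
$$w(t)=W^{\rho(t)}(x(t)),\qquad g(t)=G^{\rho(t)}(x(t)).$$
Let $\Omega$ be the set of limit points of $x(t)$. It is nonempty, compact, and connected.

**Lemma 1.** For every $\varepsilon>0$, every solution of (1) satisfies
$$\dot w=g-\varepsilon w,\qquad \dot\rho=\varepsilon w/T(x),\qquad \|\dot x\|_1^2\le g.\tag{2}$$
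Moreover, $\rho(t)$ has a limit $\rho_\infty\in F(\Delta)$, both $w$ and $g$ tend to zero, and $W^{\rho_\infty}=G^{\rho_\infty}=0$ on $\Omega$. One of the following holds:

(a) $w<0$ for all $t$, and $(x,\rho)$ converges exponentially;

(b) $w\ge0$ for all large $t$.

If the solution is interior and $x(t)\to p$, then $p$ is a KKT point.

*Proof.* We have $u^\rho(x)^\top\dot x=g$ and $T\dot\rho=\varepsilon w$, which give the two identities. The inequality is Cauchy–Schwarz.

By (2), $e^{\varepsilon t}w$ is nondecreasing, so once $w$ is nonnegative it remains so. Hence $\rho$ is eventually monotone. Being bounded, it converges, and $\int_0^\infty|w|<\infty$. Integrating the first identity gives $\int_0^\infty g<\infty$. Both $w$ and $g$ are Lipschitz in $t$, so both tend to zero. This proves the claim about $\Omega$, and $\rho_\infty=F(p)$ for $p\in\Omega$.

If $w<0$ for all $t$, then $|w(t)|\le|w(0)|e^{-\varepsilon t}$ and $\int_0^\infty e^{\varepsilon t}g\,dt\le|w(0)|$. By Cauchy–Schwarz, $\int_t^\infty\|\dot x\|_1\le Ce^{-\varepsilon t/2}$. This proves the alternative.

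Finally, if $x(t)\to p$ along an interior solution, then $\frac{d}{dt}\log x_j\to u_j^{\rho_\infty}(p)-\bar u^{\rho_\infty}(p)$. This limit cannot be positive, because $x_j\le1$. ∎

Thus the Dinkelbach parameter reverses direction at most once, however large the gain.

## III. Global Optimality in Concave Games

Relative entropy is the classical Lyapunov function for a fixed $\rho$ [1], [2]. We add two terms that compensate for the motion of $\rho$. Given a maximizer $x^\star$ of $F$, let $T^\star=T(x^\star)$ and $w_-=\max\{-w,0\}$, and define
$$d=\rho^\star-\rho+\frac{w_-}{\underline T},\qquad U=\mathrm{KL}(x^\star\|x)+\frac1\varepsilon\Big(\overline T\,d+\frac{T^\star w_-}{\underline T}\Big).$$

**Theorem 1.** Suppose Assumption C holds, and let $\varepsilon>0$. For every interior solution with $\rho(0)\ge0$, the allocation $x(t)$ converges to a maximizer of $F$, and $\rho(t)\to\rho^\star$. For every maximizer $x^\star$ and every $t>0$,
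$$\rho^\star-F(x(t))\le\frac{U(0)}{T^\star t}.\tag{3}$$
If $R$ is strongly concave, then $\|x(t)-x^\star\|=O(1/t)$ and $\rho^\star-F(x(t))=O(1/t^2)$.

*Proof.* Since $F=\rho+w/T$, we have $d\ge\rho^\star-F(x)\ge0$. While $w\ge0$, $\dot d=-\varepsilon w/T$. While $w<0$,
$$\dot d=-g/\underline T-\varepsilon|w|\big(1/\underline T-1/T\big).$$
So $d$ is nonincreasing.

Because $R\ge0$, we have $\rho(t)\ge0$, and $W^{\rho(t)}$ is concave. Hence
$$\frac d{dt}\mathrm{KL}(x^\star\|x)=-u^\rho(x)^\top(x^\star-x)\le w-T^\star(\rho^\star-\rho)=w-T^\star d+\frac{T^\star w_-}{\underline T}.$$
While $w\ge0$, the remaining terms of $U$ have derivative at most $-w$. While $w<0$, they have derivative at most $-T^\star w_-/\underline T$, since $\dot w_-\le-\varepsilon w_-$. In both cases,
$$\dot U\le-T^\star d.\tag{4}$$
Integration gives $T^\star t\,d(t)\le U(0)$, which proves (3). It follows that $\rho_\infty=\rho^\star$ and that $\Omega$ consists of maximizers. Now choose $x^\star\in\Omega$. The corresponding $U$ is nonincreasing and tends to zero along a sequence of times. Therefore $U\to0$ and $x(t)\to x^\star$.

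Suppose $R$ is strongly concave. In case (a) of Lemma 1 the rates are immediate, so assume (b). The strongly concave function $W^{\rho^\star}$ has maximum zero at $x^\star$, so
$$c\|x-x^\star\|^2\le-W^{\rho^\star}(x)\le\overline T\,d.$$
Since $\mathrm{KL}(x^\star\|\cdot)$ is Lipschitz near $x^\star$, we get $U\le C\sqrt d$ for large $t$. Then (4) gives $\dot U\le-cU^2$, and so $U=O(1/t)$. Integrating (4) over $[t/2,t]$ yields $d(t)=O(1/t^2)$, which gives both rates. ∎

For example, if $x(0)$ is uniform and $\rho(0)=0$, then $U(0)\le\log M+\overline T\rho^\star/\varepsilon$. The bound improves as the gain increases.

## IV. Convergence in Nonconcave Games

Without concavity, we must rule out drift along a continuum of equilibria. The next lemma provides a gradient inequality at one point of any such continuum. Its separable case adapts the regular-value argument of [11], [12] to the replicator metric and to the boundary of the simplex. Its analytic case uses the familiar square-root coordinates, as in [10].

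We use Sard's theorem [13] in the following form: the critical values of a $C^1$ map between manifolds of equal dimension have measure zero.

**Lemma 2.** Suppose Assumption S or A holds. Let $\Omega\subset\Delta$ be a compact connected set with more than one point, on which $W^\rho=G^\rho=0$ for some fixed $\rho$. Then there are $p\in\Omega$, $\theta\in[\frac12,1)$, and a neighborhood $\mathcal N$ of $p$ in $\Delta$ such that
$$|W^\rho(x)|^{2\theta}\le C\,G^\rho(x),\qquad x\in\mathcal N.\tag{5}$$

*Proof.* Under Assumption A, the function $\Phi(z)=W^\rho(z_1^2,\dots,z_M^2)$ is analytic on the unit sphere. Its spherical gradient has components $2z_j(u_j^\rho-\bar u^\rho)$ and squared norm $4G^\rho$. The Łojasiewicz inequality [6] states that, near a zero of an analytic function, $|\Phi|^\theta\le C\|\operatorname{grad}\Phi\|$ for some $\theta\in[\frac12,1)$. This gives (5) at any $p\in\Omega$.

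Under Assumption S, put $f_j=B_j'-\rho H_j'$ on $[0,1]$ and $\ell=\bar u^\rho$. Every $p\in\Omega$ satisfies
$$p_j=0\quad\text{or}\quad f_j(p_j)=\ell(p),\qquad j=1,\dots,M.\tag{6}$$
Distinct points of $\Delta$ differ in at least two coordinates. Hence at least two coordinate projections of $\Omega$ are nondegenerate intervals. If $\ell$ were constant on $\Omega$, then (6) would give a shared plateau. So $\ell(\Omega)$ is a nondegenerate interval.

Let $K$ consist of the critical values of all the $f_j$, together with all the numbers $f_j(0)$ and $f_j(1)$. This set is compact and has measure zero. Choose a nonempty open interval $\Lambda\subset\ell(\Omega)\setminus K$. Over $\Lambda$, each $f_j$ is a proper local diffeomorphism. It therefore has finitely many $C^1$ inverse branches, possibly none, each defined on all of $\Lambda$.

Consider the finitely many curves $z:\Lambda\to[0,1]^M$ whose $j$th coordinate is either identically zero or an inverse branch of $f_j$. By (6), the relatively closed sets $\{\lambda:z(\lambda)\in\Omega\}$ cover $\Lambda$. One of them contains a nonempty open interval $\Lambda_0$. Fix that curve, choose $\lambda_0\in\Lambda_0$, and let $p=z(\lambda_0)$. Then $\ell(p)=\lambda_0$.

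For $x\in\Delta$ near $p$, set $\lambda=\ell(x)\in\Lambda_0$ and $z=z(\lambda)\in\Omega$. The point $z$ is also near $p$. Since $W^\rho(z)=0$ and $\sum_j(x_j-z_j)=0$,
$$W^\rho(x)=\sum_j\int_{z_j}^{x_j}\big(f_j(r)-\lambda\big)\,dr.\tag{7}$$

If $p_j>0$, then $f_j(z_j)=\lambda$ and $|f_j'|\ge c$ near $p_j$. The $j$th integral has modulus at most
$$|x_j-z_j|\,|f_j(x_j)-\lambda|\le c^{-1}(f_j(x_j)-\lambda)^2,$$
and $x_j$ is bounded away from zero.

If $p_j=0$, then $z_j=0$ and the integral has modulus at most $Cx_j$. In this case $|f_j(x_j)-\lambda|$ is bounded away from zero, because $f_j(0)\ne\lambda_0$.

In either case the $j$th term of (7) has modulus at most $Cx_j(f_j(x_j)-\lambda)^2$. Summing gives (5) with $\theta=\frac12$. ∎

We now transfer this inequality from the limiting parameter to the moving one.

**Theorem 2 (Convergence without concavity).** Suppose Assumption S or A holds. For every $\varepsilon>0$, every solution of (1) converges to an equilibrium $(p,F(p))$. If the solution is interior, then $p$ is a KKT point of $\max_\Delta F$.

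*Proof.* By Lemma 1, it suffices to show that $\Omega$ is a single point in case (b). Suppose it is not, and take $p$, $\theta$, and $\mathcal N$ from Lemma 2 with parameter $\rho_\infty$.

Let $\delta=\rho_\infty-\rho$. For large $t$, both $\delta$ and $w$ are nonnegative. From the definitions,
$$T(x)\delta=w-W^{\rho_\infty}(x),\qquad G^{\rho_\infty}(x)\le2g+C\delta^2 .$$
For $x\in\mathcal N$, (5) therefore gives $\delta^{2\theta}\le C(w^{2\theta}+g+\delta^2)$. Since $1\le2\theta<2$ and $w,\delta\to0$, it follows that
$$\delta^{2\theta}\le C(w+g)\qquad\text{for large }t\text{ with }x(t)\in\mathcal N.\tag{8}$$

Define $E=2\overline T\delta-w$. By (2), for large $t$,
$$-\dot E=g+\varepsilon w\big(2\overline T/T-1\big)\ge g+\varepsilon w .$$
Thus $E$ decreases to zero and $0\le E\le2\overline T\delta$. If $E$ reaches zero, then $g=0$ afterward and $x$ is constant. We may therefore assume $E>0$. For large $t$ with $x(t)\in\mathcal N$, (8) gives $E^{2\theta}\le-C\dot E$, and hence
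$$\|\dot x\|_1\le(-\dot E)^{1/2}\le-C\,E^{-\theta}\dot E .$$
Any arc that starts at a large time $t$ and stays in $\mathcal N$ thus has length at most $CE(t)^{1-\theta}$.

We finish with the standard trapping argument [7]. Choose $r>0$ such that $\mathcal N$ contains the closed $\ell_1$-ball in $\Delta$ of radius $2r$ about $p$. Choose a large $t$ with $\|x(t)-p\|_1<r$ and $CE(t)^{1-\theta}<r$. The trajectory cannot leave the ball after time $t$. It then has finite length and converges, a contradiction. ∎

## V. Exponential Stability for Every Gain

Let $(p,\rho)$ be an equilibrium. Let $S$ be the support of $p$, and set
$$Q=\nabla^2W^\rho(p),\qquad Z=\{v:\mathbf 1^\top v=0,\ v_j=0\text{ for }j\notin S\}.$$
We associate with $p$ the following $M-1$ real numbers, called its *exponents*:

- the payoff deficits $\bar u^\rho(p)-u_j^\rho(p)$ for $j\notin S$;
- the eigenvalues of the form $-v^\top Qv$ on $Z$, relative to the inner product $\langle v,y\rangle_p=\sum_{j\in S}v_jy_j/p_j$.

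Let $\nu(p)$ be the smallest exponent. None of these numbers depends on $\varepsilon$.

**Theorem 3.** For every $\varepsilon>0$, the eigenvalues of the linearization of (1) at an equilibrium $(p,\rho)$ are $-\varepsilon$ and the negatives of the exponents. The equilibrium is locally exponentially stable in $\Delta\times\mathbb R$ if and only if $\nu(p)>0$. In that case $p$ is a strict local maximizer of $F$, and solutions converging to $(p,\rho)$ do so at every exponential rate below $\min\{\varepsilon,\nu(p)\}$.

*Proof.* Write $(v,r)$ for a perturbation with $\mathbf 1^\top v=0$. For $j\notin S$, the linearized equation is $\dot v_j=(u_j^\rho-\bar u^\rho)v_j$. Hence $Z\times\mathbb R$ is invariant, and the quotient contributes the negatives of the payoff deficits.

The vector $\nabla F(p)=u^\rho(p)/T(p)$ is constant on $S$. On $Z\times\mathbb R$ we therefore have
$$\dot r=\varepsilon(\nabla F(p)^\top v-r)=-\varepsilon r.$$
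This contributes $-\varepsilon$ and leaves $Z\times\{0\}$ invariant. On that subspace, $\dot v_j=p_j((Qv)_j-p^\top Qv)$, so $\langle\dot v,y\rangle_p=y^\top Qv$ for $y\in Z$. This gives the remaining eigenvalues.

If $\nu(p)>0$, stability and the rate follow by linearization. Conversely, exponential stability forces the linearized flow to decay on the tangent cone of $\Delta\times\mathbb R$. This cone spans the perturbation space, so $\nu(p)>0$.

Finally, $\nu(p)>0$ gives strict complementarity and the second-order sufficient condition for maximizing $W^\rho$ at $p$. Thus $W^\rho<0$, equivalently $F<\rho$, at all other nearby points of $\Delta$. ∎

**Corollary 1.** Suppose $R$ is strongly concave, $T$ is convex, $\rho^\star\ge0$, and the maximizer $x^\star$ is interior. Then $(x^\star,\rho^\star)$ is locally exponentially stable for every $\varepsilon>0$. If also $R\ge0$ on $\Delta$, then every interior solution with $\rho(0)\ge0$ converges to it exponentially.

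*Proof.* All tasks are used and $Q$ is negative definite on $Z$, so $\nu(x^\star)>0$. Apply Theorems 3 and 1. ∎

The hypotheses of [1, Thm. 5] imply those of the first assertion, so the gain threshold in that theorem can be taken to be infinite. The next result needs none of Assumptions C, S, and A.

**Theorem 4.** For almost every $a\in\mathbb R^M$, the game with reward $R(x)+a^\top x$ and time $T(x)$ has the following property. For every $\varepsilon>0$, all solutions of (1) converge. For almost every initial condition in $\Delta\times\mathbb R$, the convergence is exponential and the limiting allocation is a strict local maximizer of the reward rate.

*Proof.* Fix a nonempty support $S$. Using the unperturbed data, define
$$\Psi_j(p,\rho)=\bar u^\rho(p)-W^\rho(p)-u_j^\rho(p),\qquad j\in S,$$
for $\rho\in\mathbb R$ and $p\in\Delta$ with support $S$. The pair $(p,\rho)$ is an equilibrium of the perturbed game exactly when $u_j^\rho(p)+a_j$ is constant on $S$ and $W^\rho(p)+a^\top p=0$. These conditions are equivalent to $\Psi(p,\rho)=a_S$.

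The map $\Psi$ is $C^1$ between manifolds of dimension $|S|$, so almost every $a_S$ is a regular value. Fix such an $a_S$. If an exponent associated with $Z$ vanished, there would be $v\in Z\setminus\{0\}$ with $Qv$ constant on $S$. Then
$$D\Psi_j(v,0)=p^\top Qv-(Qv)_j=0,\qquad j\in S,$$
contradicting regularity. Moreover, $\Psi^{-1}(a_S)$ is countable. For each $j\notin S$, only countably many values of $a_j$ therefore produce a zero payoff deficit.

By Fubini's theorem and a union over $S$, for almost every $a$ no equilibrium has a zero exponent. By Theorem 3, all equilibria are then hyperbolic for every $\varepsilon$. They are isolated and form a compact set, so there are finitely many. Since $\Omega$ is connected, Lemma 1 shows that every solution converges.

By the stable manifold theorem [4], the points attracted to a hyperbolic equilibrium with a positive eigenvalue lie in an immersed $C^1$ manifold of positive codimension, which is a null set. All other solutions have limits with $\nu(p)>0$, and Theorem 3 applies. ∎

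## VI. Nonconvergence with a Shared Plateau

We now show that smoothness and separability alone do not imply convergence. In the construction, tasks 1 and 2 are tied at the limiting rate. Tasks 3 and 4 converge monotonically, but they exchange small amounts of mass with the first pair. The lag in $\rho$ turns these exchanges into large oscillations. The idea of driving a drift by small transfers of mass comes from the infinite-dimensional examples of [12].

**Theorem 5.** For every $\varepsilon>0$, there is a separable game with $M=4$, $C^\infty$ functions $B_j,H_j$, and $T>0$, for which (1) has an interior solution with
$$\Omega=\Big\{\Big(\tfrac\xi2,\tfrac{1-\xi}2,\tfrac14,\tfrac14\Big):0\le\xi\le1\Big\}.$$

*Proof.* We construct the trajectory first and the rewards afterward. We write $\asymp$ for equality up to positive constant factors.

*Step 1: An auxiliary system.* Let $s_0$ be a large multiple of $\pi$. For $s\ge s_0$, set
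$$b=s^{-3}\sin s,\qquad n=\tfrac12+b,\qquad \kappa=e^{-s^3},\qquad q=e^{-s^2}+\cos^2s,\qquad v=\kappa q.$$
Let $\dot s=v(s)$ with $s(0)=s_0$, so that $s(t)\to\infty$. Primes on functions of $s$ denote $d/ds$. With $\xi=1/(1+e^{-\phi})$, define
$$x=\big(n\xi,\ n(1-\xi),\ \tfrac14-\tfrac1s-b,\ \tfrac14+\tfrac1s\big).$$
This point is interior, and $x_3'\asymp s^{-2}\asymp-x_4'$. Take
$$H_1(r)=1+\tfrac12r^2,\qquad H_2(r)=1-\tfrac12\big(r-\tfrac12\big)^2,\qquad H_3=H_4=1.$$
Then $3\le T\le5$ and $H_1'(x_1)-H_2'(x_2)=b$.

Consider the system
$$\dot\phi=b\delta,\qquad \dot w=g-\varepsilon w,\qquad \dot\delta=-\varepsilon w/T(x),\tag{9}$$
where now
$$g:=\sum_j\frac{\dot x_j^2}{x_j}=Av^2+n\xi(1-\xi)b^2\delta^2,\qquad A=\frac{n'^2}{n}+\frac{x_3'^2}{x_3}+\frac{x_4'^2}{x_4}\asymp s^{-4}.$$
Start from $\phi=w=0$ and $\delta=\delta_0\ge0$. For $t>0$ we have $w>0$ and $\dot\delta<0$. The solution continues at least as long as $\delta\ge0$.

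*Step 2: Choice of $\delta_0$.* Let
$$I(t)=\int_t^\infty Av^2\,dt=\int_{s(t)}^\infty Av\,ds=O(\kappa).$$
Suppose $\delta\ge0$ on $[t_1,t_2]$. The second term of $g$ equals $nb\delta\dot\xi$, and $\xi$ is monotone between consecutive zeros of $b$. The integral of this term over $[t_1,t_2]$ is therefore at most $\delta(t_1)\sum_{k\ge s_0/\pi}(k\pi)^{-3}\le\delta(t_1)$. Integrating $-T\dot\delta=g-\dot w$ and using $T\ge3$ gives
$$3\delta(t_2)\ge2\delta(t_1)-w(t_1)-I(t_1).\tag{10}$$

Let $\mathcal D_-$ be the set of $\delta_0>0$ for which $\delta$ reaches zero. It is open because the crossing is transversal. It contains all small $\delta_0$, by comparison with $\delta_0=0$.

Let $\mathcal D_+$ be the set of $\delta_0>0$ for which $2\delta>w+I$ at some time. It is open and contains all large $\delta_0$. By (10), it is disjoint from $\mathcal D_-$.

Since $(0,\infty)$ is connected, some $\delta_0$ belongs to neither set. Fix this value. Then
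$$0<2\delta\le w+I\qquad\text{for all }t.$$
As $\delta$ is bounded, $g\to0$ and hence $w\to0$. Also $g\le C\kappa^2+w^2$, so $\dot w\le C\kappa^2-\varepsilon w/2$ for large $t$. Since $\dot\kappa/\kappa=-3s^2v\to0$, we obtain $w=O(\kappa^2)$ and then $\delta=O(\kappa)$.

For a lower bound, integrate $-T\dot\delta=g-\dot w$ over $[t,\infty)$ to get
$$5\delta\ge I\ge c\int_s^{s+s^{-2}}r^{-4}\kappa(r)\cos^2r\,dr\ge cs^{-10}\kappa.$$
With $\hat\delta=\delta/\kappa$ and $\hat w=w/\kappa^2$, we have shown that
$$cs^{-10}\le\hat\delta\le C,\qquad 0\le\hat w\le C.\tag{11}$$

*Step 3: Oscillation.* We have $\phi'=\hat\delta\,b/q$. For $\sigma_k=(k+\frac12)\pi$,
$$\int_{k\pi}^{(k+1)\pi}\frac{|\sin s|}{q}\,ds\asymp e^{\sigma_k^2/2}.$$
Indeed, $q\asymp e^{-\sigma_k^2}+(s-\sigma_k)^2$ when $|s-\sigma_k|\le1/\sigma_k$, and the rest of the interval contributes $O(k^2)$.

By (11), the increment of $\phi$ on this interval has sign $(-1)^k$ and modulus between $ck^{-13}e^{\sigma_k^2/2}$ and $Ce^{\sigma_k^2/2}$. The moduli of all earlier increments sum to $O(e^{\sigma_k^2/2-\pi^2k})$. Hence $\phi$ is unbounded above and below, and $x(t)$ has the stated limit set.

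*Step 4: Derivative bounds.* Call a function of $s$ *tame of order $k$* if it and its first $k$ derivatives are $O(e^{Cs^2})$ for some $C$. Call it *tame* if this holds for every $k$. The explicit functions $b,v,q,1/q,1/n,A$ are tame, as are $1/x_j$ and $1/x_j'$ for $j=3,4$. System (9) becomes
$$\xi'=\frac{\xi(1-\xi)b\hat\delta}{q},\qquad \hat\delta'=3s^2\hat\delta-\frac{\varepsilon\hat w}{Tq},$$
$$v\hat w'+(\varepsilon-6s^2v)\hat w=Aq^2+n\xi(1-\xi)b^2\hat\delta^2 .$$
By (11), $\xi,\hat\delta,\hat w$ are tame of order zero. Suppose they are tame of order $k$. The first two equations show that $\xi$ and $\hat\delta$ are tame of order $k+1$. Differentiating the third equation $k+1$ times shows that $h=\hat w^{(k+1)}$ satisfies
$$vh'+\big(\varepsilon-6s^2v+(k+1)v'\big)h=O(e^{Cs^2}).$$
The coefficient of $h$ tends to $\varepsilon$. For large $s$, $|h|$ therefore decreases whenever it exceeds a fixed multiple of the increasing function $e^{Cs^2}$. So $h=O(e^{Cs^2})$. By induction, $\xi,\hat\delta,\hat w$ are tame.

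*Step 5: The rewards.* Since $\phi=\log(x_1/x_2)$ and $\dot\phi=b\delta$, we may define
$$\lambda:=\delta H_1'(x_1)-\dot x_1/x_1=\delta H_2'(x_2)-\dot x_2/x_2 .$$
For $j=3,4$, the coordinate $x_j(s)$ is strictly monotone, so we may also define
$$f_j(x_j(s))=\lambda+vx_j'/x_j .$$
Because $\lambda=\delta x_1-vn'/n-(1-\xi)b\delta$, the right side is $\kappa$ times a tame function. This form is preserved by $d/dx_j=(1/x_j')\,d/ds$. Hence $f_j$ and all its derivatives tend to zero as $x_j\to\frac14$. Extend $f_j$ by zero across $\frac14$, and smoothly past $x_j(s_0)$, to obtain a $C^\infty$ function on $\mathbb R$.

Set $B_1=H_1$, $B_2=H_2$, and $B_j(r)=1+\int_{1/4}^rf_j$ for $j=3,4$. With $\rho=1-\delta$, the construction gives $\dot x_j=x_j(u_j^\rho-\lambda)$ for all $j$. Summing over $j$ shows that $\lambda=\bar u^\rho$, so the first equation of (1) holds and $g=G^\rho(x)$. Furthermore,
$$\frac{d}{dt}W^\rho(x)=g+T\dot\delta=\dot w.$$
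Both $W^\rho(x)$ and $w$ tend to zero, so they are equal. The last equation of (9) is then the second equation of (1). ∎

## VII. Discrete-Time Dynamics

Consider multiplicative weights with a relaxed Dinkelbach update:
$$x_j^{k+1}=\frac{x_j^k\,e^{\eta u_j^{\rho_k}(x^k)}}{\sum_ix_i^k\,e^{\eta u_i^{\rho_k}(x^k)}},\qquad \rho_{k+1}=\rho_k+\gamma\big(F(x^{k+1})-\rho_k\big).\tag{12}$$
For $0<\gamma\le1$, the parameter stays in the convex hull $\mathcal J$ of $\rho_0$ and $F(\Delta)$. Let $L$ bound the moduli of the entries of $\nabla^2W^\rho(x)$ on $\Delta\times\mathcal J$.

The one-step entropy estimates below are standard for Bregman gradient methods [14]. For $\gamma=1$, the rate in part (ii) is an entropic counterpart of [5, Thm. 7].

**Theorem 6.** Let $\eta>0$, $\eta L\le1$, and $0<\gamma\le1$, and let $x^0$ be interior.

(i) Under Assumption S or A, $(x^k,\rho_k)\to(p,F(p))$ for a KKT point $p$.

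(ii) Under Assumption C with $\rho_0\ge0$, $(x^k,\rho_k)\to(p,\rho^\star)$ for a maximizer $p$. If also $\rho_0\le F(x^0)$, then for every maximizer $x^\star$ and every $k\ge1$,
$$\rho^\star-F(x^k)\le\frac1{T^\star k}\left(\frac{\mathrm{KL}(x^\star\|x^0)}\eta+\frac{\overline T(\rho^\star-\rho_0)}\gamma\right).$$

(iii) In either case, the convergence is geometric if $\nu(p)>0$.

*Proof.* Write $x=x^k$, $x^+=x^{k+1}$, and $u=u^{\rho_k}(x)$, and set
$$w_k=W^{\rho_k}(x),\qquad y_k=W^{\rho_k}(x^+),\qquad D_k=y_k-w_k,\qquad g_k=G^{\rho_k}(x).$$
Taylor's theorem and Pinsker's inequality give
$$\eta D_k\ge\eta u^\top(x^+-x)-\mathrm{KL}(x^+\|x).$$
For any $z\in\Delta$, the update gives
$$\mathrm{KL}(z\|x)-\mathrm{KL}(z\|x^+)=\eta u^\top(z-x^+)+\mathrm{KL}(x^+\|x).$$
Adding these relations yields
$$\eta D_k+\mathrm{KL}(z\|x)-\mathrm{KL}(z\|x^+)\ge\eta u^\top(z-x).\tag{13}$$
With $z=x$, we obtain
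$$\eta D_k\ge\mathrm{KL}(x\|x^+)=\log\sum_jx_je^{\eta(u_j-\bar u)}\ge cg_k.$$
The last step uses boundedness of the payoffs and the inequality $e^r\ge1+r+cr^2$ on bounded intervals. Together with (12), this gives
$$\|x^+-x\|_1^2+g_k\le CD_k,\qquad w_{k+1}=(1-\gamma)y_k,\qquad \rho_{k+1}-\rho_k=\frac{\gamma y_k}{T(x^+)}.\tag{14}$$

Since $y_{k+1}\ge(1-\gamma)y_k$, once $y_k$ is nonnegative it remains so. Hence $\rho_k$ is eventually monotone and has a limit $\rho_\infty$. The sequences $|y_k|$, $|w_k|$, and $D_k$ are then summable. In particular, the steps tend to zero, so the limit set $\Omega$ of $(x^k)$ is compact and connected. On it, $W^{\rho_\infty}=G^{\rho_\infty}=0$.

(i) If $y_k<0$ for all $k$, then $D_k\le|w_k|\le(1-\gamma)^k|w_0|$, and the steps are summable. Otherwise, put $\delta_k=\rho_\infty-\rho_k$. For large $k$, we have $w_k,\delta_k\ge0$ and
$$\delta_k-\delta_{k+1}\ge c(w_k+D_k).$$
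If one of these $\delta_k$ vanishes, the sequence is constant afterward. Assume none does, and suppose $\Omega$ has more than one point. Take $p,\theta,\mathcal N$ from Lemma 2.

The derivation of (8) used only (5) and the fact that $w$ and $\delta$ are small and nonnegative. Thus $\delta_k^{2\theta}\le C(\delta_k-\delta_{k+1})$ for large $k$ with $x^k\in\mathcal N$. For these $k$,
$$\|x^{k+1}-x^k\|_1\le C(\delta_k-\delta_{k+1})^{1/2}\le C\,\frac{\delta_k-\delta_{k+1}}{\delta_k^\theta}\le C\big(\delta_k^{1-\theta}-\delta_{k+1}^{1-\theta}\big).$$
The right side telescopes. A sufficiently late iterate close to $p$ therefore starts a tail of finite length contained in $\mathcal N$, a contradiction.

So $x^k$ has a limit $p$. Since $u^{\rho_\infty}(p)$ is constant on the support of $p$,
$$\log(x_j^{k+1}/x_j^k)\to\eta\big(u_j^{\rho_\infty}(p)-\bar u^{\rho_\infty}(p)\big).$$
This limit cannot be positive, so $p$ is a KKT point.

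(ii) Here $\rho_k\ge0$. Let $V_k=\mathrm{KL}(x^\star\|x^k)$. Taking $z=x^\star$ in (13) and using concavity gives
$$V_{k+1}-V_k\le\eta\big[y_k-T^\star(\rho^\star-\rho_k)\big].\tag{15}$$
Since $V_k\ge0$ and $\rho_\infty\in F(\Delta)$, we must have $\rho_\infty=\rho^\star$. Also $\rho_k-\rho^\star\le|w_k|/\underline T$. The positive parts of the right side of (15) are therefore summable, and $V_k$ converges. Choosing $x^\star\in\Omega$ shows that $x^k\to x^\star$.

If $\rho_0\le F(x^0)$, then all $w_k$ and $y_k$ are nonnegative. Hence $\rho_k$ is nondecreasing, $\rho_k\le F(x^k)$, and $\sum_ky_k\le\overline T(\rho^\star-\rho_0)/\gamma$. Summing (15) proves the rate.

(iii) The invariant subspaces in the proof of Theorem 3 also triangularize the Jacobian of (12). Its eigenvalues are $1-\gamma$, the numbers $e^{-\eta\nu}$ for the payoff deficits $\nu$, and the numbers $1-\eta\nu$ for the other exponents. The latter exponents are at most $L$, because $|v^\top Qv|\le L\|v\|_1^2\le L\langle v,v\rangle_p$. If $\nu(p)>0$, all eigenvalues therefore lie in $[0,1)$. ∎

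No relation between $\gamma$ and $\eta$ is required. In particular, one learning step per full Dinkelbach update suffices.

## VIII. Examples

*Choice of gain.* The three-task example of [1] has
$$B_j(r)=\alpha_j(1-e^{-\beta_jr}),\qquad H_j(r)=c_jr+d_jr^2,$$
with positive coefficients. It satisfies Assumption C, so Theorem 1 proves the global convergence seen in the simulations there. At the optimizer reported in [1], the numbers $m_j=-x_j^\star Q_{jj}$ are approximately $27.15$, $13.60$, and $8.87$. The exponents solve $\sum_jx_j^\star/(m_j-\nu)=0$ and are approximately $11.9$ and $24.0$. With the gain $\varepsilon=0.05$ used in [1], the slowest mode decays at rate $0.05$. Any $\varepsilon\ge12$ raises this rate to about $11.9$.

*Sharpness of the strongly concave rates.* Let $M=2$, $T=1$, $B_1(r)=1-\frac12(1-r)^2$, and $B_2(r)=1-\frac12r^2$. Then $F=2-x_2^2$ and $\dot x_2=-2x_2^2(1-x_2)$. Interior solutions satisfy $x_2\sim1/(2t)$, so both orders in the last assertion of Theorem 1 are attained.

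*Negative rewards.* Let $M=2$, $B_j(r)=\frac12-4(2r-1)^2$, and $H_j(r)=\frac12+(2r-1)^4$. The hypotheses of [1, Thm. 5] hold with $\rho^\star=1$. In terms of $y=2x_1-1$,
$$F=\frac{1-8y^2}{1+2y^4},\qquad F|_{y=1}=-\frac73,\qquad \frac{dF}{dy}\Big|_{y=1}=\frac89>0.$$
By Theorem 3, the equilibrium at the vertex $y=1$ is exponentially stable. Its basin is relatively open and contains the invariant line $\{y=1\}\times\mathbb R$. It therefore contains interior initial conditions with $\rho(0)\ge0$. Thus nonnegativity of $R$ cannot be deleted from Theorem 1 or from the global part of Corollary 1.

## IX. Conclusion

Replicator–Dinkelbach dynamics need no separation of time scales. For every gain, interior trajectories reach a global optimizer under Assumption C when $\rho(0)\ge0$. They reach a single KKT point in analytic games and in separable $C^2$ games without a shared plateau. The same conclusions hold for multiplicative weights when $\eta L\le1$ and $0<\gamma\le1$. With a shared plateau, convergence can fail even for smooth data. Our construction produces one nonconvergent trajectory, and it remains open whether such trajectories can fill a set of positive measure in a separable game.
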